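# When Is a Stack of Convolutions a Convolution?

Claude

*Autonomous unpublished manuscript*

### Collapsing Coordinate Independent Networks and the Lichnerowicz Conjecture

**Abstract.** On Euclidean space, two convolutional layers with no nonlinearity between them can be replaced by one. We ask on which Riemannian manifolds this remains true for the coordinate independent convolutions of Weiler, Forré, Verlinde and Welling. The answer depends on the field types. If all fields are scalar, it is the class of harmonic manifolds, as essentially shown by Szabó. This class contains non-symmetric spaces, which disprove the Lichnerowicz conjecture. We prove that the conjectured conclusion is restored once the *hidden* fields may be tensors: all small scalar-to-scalar stacks collapse to single convolutions if and only if the manifold is flat or locally symmetric of rank one. No compactness or homogeneity is assumed. In dimension $d$ it suffices to test two layers with hidden tensors of order at most $d-2$, or at most $d$ layers with hidden tensors of order at most two. The theorem extends to all torsion-free $G$-structures with connected $G\le \mathrm O(d)$ and thereby characterizes symmetric spaces of any rank. With non-scalar tensor fields as inputs and outputs, collapse forces constant curvature.

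## 1 Introduction

A basic property of Euclidean convolutions is that they are closed under composition. A linear convolutional network of any depth is a single convolution with a larger kernel. This is why one may train a layer in factorized form and merge the factors afterwards [1].

Weiler et al. [2] generalize convolutions to any Riemannian manifold $M$ with a $G$-structure $GM$. Their *$GM$-convolutions* apply one $G$-steerable kernel in geodesic normal coordinates around every point. The weights are shared by definition, whether or not $M$ has symmetries. A stack of such layers is still a linear integral operator, but nothing guarantees that its weights are shared. This raises the question:

> *On which manifolds, and for which field types, is a stack of $GM$-convolutions again a $GM$-convolution?*

We say in this case that the stack *collapses*. Enough symmetry implies collapse. Our results are converses: we show that collapse forces symmetry, and determine how much of it for which field types.

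This work is organized as follows. Section 2 gives an informal overview. Section 3 defines collapse, and Section 4 extracts curvature invariants from collapsing stacks. Section 5 treats scalar inputs and outputs and contains the main result, Theorem 5.3. Section 6 treats tensor inputs and outputs. Section 7 discusses related work. Two auxiliary proofs are given in the appendix.

## 2 Overview and geometric intuition

A single layer passes information from $q$ to $p$ along a geodesic. A stack passes it along all geodesic polygons from $q$ to $p$. Scalar hidden fields let the network weight a polygon by the lengths of its edges. Tensor-valued hidden fields let it also read the *angles at the corners*. Tensor-valued inputs and outputs let it furthermore compare directions at the two ends.

Each step reveals more of the geometry. For $G=\mathrm O(d)$ we obtain three classes of manifolds.

| Stacks required to collapse | Equivalent condition on $M$ | Theorem |
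|---|---|---|
| all fields scalar | harmonic | 5.4 |
| scalar input and output, any hidden fields | flat or locally symmetric of rank one | 5.3 |
| any fields | constant curvature | 6.1 |

The classes agree for $d\le3$. The complex projective plane separates the last two, and the non-symmetric Damek–Ricci spaces separate the first two.

The proofs use kernels that concentrate on polygons close to a geodesic. The corner angles then become Gaussian, and their covariance is the Hessian of the length functional. Moments of the angles give the spectrum of the Jacobi operator and partial information on its second derivative. A topological argument turns this information into local symmetry.

## 3 Stacks of *GM*-convolutions

This section fixes the setting and reformulates collapse as a property of one kernel field.

### 3.1 Feature fields and convolutions

Throughout, $M$ is a connected, complete Riemannian manifold of dimension $d\ge2$. The group $G\le \mathrm O(d)$ is closed, and $GM$ is a $G$-structure of orthonormal frames that is closed under Levi-Civita transport. The full orthonormal frame bundle $OM$ is always an example.

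We view a frame at $p$ as an isometry $u:\mathbb R^d\to T_pM$. For $a\in\mathbb R^d$, let $\Phi_au$ be the transport of $u$ along $t\mapsto\exp_p(t\,ua)$, $t\in[0,1]$. A *feature field* of type $\rho$ is a smooth map $f:GM\to\mathbb R^c$ with $f(ug)=\rho(g)^{-1}f(u)$. *Tensor fields of order $\ell$* have type $g\mapsto g^{\otimes\ell}$.

A smooth, compactly supported kernel $K$ is *steerable* if $K(ga)=\rho_{\rm out}(g)K(a)\rho_{\rm in}(g)^{-1}$ for all $g\in G$. The $GM$-convolution of [2] then reads
$$[K\star f](u)=\int_{\mathbb R^d}K(a)\,f(\Phi_au)\,da .$$

### 3.2 Effective kernels and collapse

An *architecture* of depth $L$ is a list of types $(\rho_0,\dots,\rho_L)$, with output type $\rho_0$ and input type $\rho_L$. A *stack* is an operator $f\mapsto K_1\star(K_2\star\cdots(K_L\star f))$, where $K_i$ is steerable from $\rho_i$ to $\rho_{i-1}$. It is *$\varepsilon$-small* if the $K_i$ are supported in balls around $0$ whose radii sum to less than $\varepsilon$.

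We consider only pairs $(U,\varepsilon)$ where $U\subseteq M$ is open and the injectivity radius exceeds $\varepsilon$ at all points within distance $\varepsilon$ of $U$.

**Definition 3.1 (Collapse).** An architecture *collapses* if every point lies in $U$ for some pair $(U,\varepsilon)$ with the following property. Each $\varepsilon$-small stack agrees over $U$ with the convolution by a single steerable kernel supported in the $\varepsilon$-ball.

For $L\ge2$, the $G$-structure has *property* $\mathrm C(L,\ell)$ if collapse holds for all architectures of depth at most $L$ with scalar input and output and hidden tensor fields of order at most $\ell$.

To compute a stack, let $u$ be a frame at $p\in U$, let $|v|<\varepsilon$, and put $q=\exp_p(uv)$. For a polygon $p=x_0,x_1,\dots,x_L=q$ with short edges, define
$$u_0=u,\qquad a_i=u_{i-1}^{-1}\log_{x_{i-1}}x_i,\qquad u_i=\Phi_{a_i}u_{i-1}.$$
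Define $h\in G$ by $u_L=(\Phi_vu)h^{-1}$. Let $\theta(x,y)$ be the Jacobian determinant of $\exp_x$ at $\log_xy$. The *effective kernel* of the stack is
$$\mathcal K_u(v)=\theta(p,q)\int_{M^{L-1}}\frac{K_1(a_1)\cdots K_L(a_L)\,\rho_L(h)}{\prod_{i=1}^L\theta(x_{i-1},x_i)}\;dx_1\cdots dx_{L-1}. \tag{1}$$

**Lemma 3.2 (Collapse is weight sharing).** *An $\varepsilon$-small stack agrees over $U$ with a convolution as in Definition 3.1 if and only if $\mathcal K_u$ is the same for all frames $u\in GM$ over $U$.*

*Proof.* Substitute $dx_i=\theta(x_{i-1},x_i)\,da_i$ in each layer, and then $dx_L=\theta(p,q)\,dv$. The value of the stack at $u$ becomes $\int\mathcal K_u(v)f(\Phi_vu)\,dv$. Every smooth function with compact support in the $\varepsilon$-ball is of the form $v\mapsto f(\Phi_vu)$ on that ball, so the stack determines $\mathcal K_u$.

Eq. (1) shows that $\mathcal K_u$ is smooth and that
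$$\mathcal K_{ug}(v)=\rho_0(g)^{-1}\,\mathcal K_u(gv)\,\rho_L(g). \tag{2}$$
An effective kernel that does not depend on $u$ is therefore steerable. ∎

In particular, $U$ and $\varepsilon$ may be shrunk freely.

### 3.3 Symmetry implies collapse

Lift $GM$ to a $G$-structure $G\tilde M$ on the universal cover $\tilde M$. Let $\mathcal I$ be the group of isometries of $\tilde M$ that preserve it.

**Definition 3.3 (Two levels of homogeneity).** $GM$ is *frame homogeneous* if $\mathcal I$ is transitive on $G\tilde M$. It is *two-point homogeneous* if, for each $v\in\mathbb R^d$, the group $\mathcal I$ is transitive on the set of tangent vectors $\{uv: u\in G\tilde M\}$.

For $G=\mathrm O(d)$ these are the classical notions for $\tilde M$.

**Proposition 3.4 (Sufficient conditions).** *If $GM$ is frame homogeneous, every architecture collapses. If $GM$ is two-point homogeneous, every architecture with scalar input and output collapses.*

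*Proof.* Eq. (1) involves only the $\varepsilon$-ball around $p$, so it may be evaluated on $\tilde M$. There $\mathcal K_{\phi_*u}=\mathcal K_u$ for all $\phi\in\mathcal I$. For scalar input and output, Eq. (2) shows moreover that $\mathcal K_u(v)$ depends only on the vector $uv$. Both claims follow from Lemma 3.2. ∎

## 4 The geometry measured by a stack

We now work towards the converse. Section 4.1 collects facts on Jacobi fields, Section 4.2 evaluates concentrated kernels, and Section 4.3 derives the resulting invariants.

### 4.1 Jacobi fields

Fix a frame $u$ and a *unit* vector $v\in\mathbb R^d$, and let $\gamma(t)=\exp(t\,uv)$. The frames $\Phi_{tv}u$ identify the normal spaces of $\gamma$ with $v^\perp$. Let $R(t)$ be the Jacobi operator on $v^\perp$. We write $R,R',R''$ for its value and derivatives at $t=0$.

Let $J(s,t)$ solve $\partial_t^2J+R(t)J=0$ with $J=0$ and $\partial_tJ=I$ at $t=s$. The matrix $\hat J(s,t)=J(s,t)/(t-s)$ is smooth across $s=t$. It satisfies
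$$\hat J(t,s)=\hat J(s,t)^\top,\qquad \det\hat J(s,t)=\theta(\gamma(s),\gamma(t))=:\theta(s,t).$$
Solving the Jacobi equation term by term gives
$$\hat J(0,t)=I-\tfrac{t^2}{6}R-\tfrac{t^3}{12}R'+t^4\big(\tfrac1{120}R^2-\tfrac1{40}R''\big)+O(t^5). \tag{3}$$
Applying this formula with base point $-r$ yields
$$\hat J(-r,r)=I-\tfrac{2r^2}{3}R+r^4\big(\tfrac2{15}R^2-\tfrac1{15}R''\big)+O(r^5). \tag{4}$$

Let $t_0<\dots<t_L$ be small and let $y=(y_1,\dots,y_{L-1})\in(v^\perp)^{L-1}$. Denote by $Y$ the broken Jacobi field with $Y(t_i)=y_i$ and $Y(t_0)=Y(t_L)=0$. The normal Hessian $H$ of the length of polygons is given by
$$(Hy)_i=Y'(t_i^-)-Y'(t_i^+).$$
It is symmetric, positive definite and block tridiagonal, with
$$H_{i,i+1}=-J(t_i,t_{i+1})^{-1}. \tag{5}$$

For $(t_0,t_1,t_2)=(-r,0,r)$ we write $Q(r)$ for $H$. Continue $Y|_{[-r,0]}$ to an unbroken Jacobi field. On $[0,r]$ it exceeds $Y$ by $J(0,t)Qy$, and hence $J(-r,r)=J(0,r)\,Q\,J(-r,0)$. The normalized Hessian $\hat Q=\frac r2Q$ is therefore
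$$\hat Q(r)=\hat J(0,r)^{-1}\hat J(-r,r)\hat J(-r,0)^{-1}. \tag{6}$$
Eqs. (3), (4) and (6) give the two expansions that we need:
$$\hat Q(r)=I-\tfrac{r^2}{3}\Big[R+r^2\big(\tfrac1{15}R^2+\tfrac1{20}R''\big)+O(r^3)\Big], \tag{7}$$
$$\hat J(-r,r)^\top\hat J(-r,r)=I-\tfrac{4r^2}{3}\Big[R+r^2\big(-\tfrac8{15}R^2+\tfrac1{10}R''\big)+O(r^3)\Big]. \tag{8}$$

We call a quantity *frame independent* if, for each fixed $v$, it does not depend on $u\in GM$. For a function of the $t_i$ we require this only near each point of $M$ and for small $t_i$. As $M$ is connected, its Taylor coefficients are then frame independent globally.

### 4.2 Concentrated kernels

Put $r_i=t_i-t_{i-1}$. Choose smooth cutoffs $\chi_i$ that are supported in $(r_i/2,2r_i)$ and equal to $1$ near $r_i$. For $\tau>0$ let
$$k_{i,\tau}(a)=\chi_i(|a|)\exp\big(-\tau|a|^2/2r_i\big).$$

Write $\hat a=a/|a|$, and let $A(\hat a_1,\dots,\hat a_L)$ be a smooth *amplitude*. Denote by $I_\tau[A]$ the integral (1) for the frame $\Phi_{t_0v}u$ and the vector $(t_L-t_0)v$, with $K_1\cdots K_L$ replaced by $A\prod_ik_{i,\tau}(a_i)$. Let $w_\tau$ be its value for $A=1$ and trivial $\rho_L$.

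Suppose that $A=F_1(\hat a_1)\cdots F_L(\hat a_L)$ with steerable factors. Then $I_\tau[A]$ is a value of an effective kernel, so it is frame independent if the architecture collapses.

We measure the bending of a polygon by
$$\delta_0=\hat a_1-v,\qquad \delta_i=\hat a_{i+1}-\hat a_i\quad(1\le i<L).$$

**Lemma 4.1 (Corner angles are asymptotically Gaussian).** *Let $y$ be a centered Gaussian vector with covariance $H^{-1}$, so that $Z=Hy$ has covariance $H$. As $\tau\to\infty$:*

*(a) With $c_\tau>0$ depending only on $\tau$, $d$ and the $t_i$,*
$$w_\tau=c_\tau\,(1+o(1))\;\theta(t_0,t_L)\,(\det H)^{-1/2}\prod\nolimits_i\theta(t_{i-1},t_i)^{-1}.$$

*(b) If $A=P(\delta_0,\dots,\delta_{L-1})+O(|\delta|^{2m+1})$ with $P$ a homogeneous polynomial of degree $2m$, then*
$$\tau^m\,I_\tau[A]/w_\tau\;\longrightarrow\;\mathbb E\,P\big(J(t_0,t_1)^{-1}y_1,\,-Z_1,\dots,-Z_{L-1}\big).$$

*Proof.* The integrand has compact support and contains the factor $e^{-\tau E}$, where $E=\sum_i\operatorname{dist}(x_{i-1},x_i)^2/2r_i$. By the Cauchy–Schwarz and triangle inequalities, $E\ge(t_L-t_0)/2$. Equality holds only for $x_i=\gamma(t_i)$, and there $h=e$.

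By the second variation formula, the Hessian of $E$ at this point splits. On normal displacements it is $H$. On tangential displacements $s_i$, with $s_0=s_L=0$, it is the Euclidean form $\sum_i(s_i-s_{i-1})^2/r_i$. Laplace's method gives (a). It also shows that the normal displacements, rescaled by $\sqrt\tau$, converge to $y$ with all moments.

It remains to linearize the $\delta_i$. For a displacement with normal part $y$, the first order change of $\hat a_1$ is $Y'(t_0)=J(t_0,t_1)^{-1}y_1$. For $i\ge1$, the vector $u_i\delta_i$ is the outgoing minus the incoming unit tangent at $x_i$. This is minus the gradient of the total length with respect to $x_i$. Hence $\delta_i=-(Hy)_i$ to first order. Tangential displacements do not bend the polygon and contribute nothing at this order. This proves (b). ∎

### 4.3 Invariants of collapsing networks

**Proposition 4.2 (Measured invariants).**

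*(a) Under $\mathrm C(2,0)$, both $\det\hat Q(r)$ and $\theta(0,t)$ are frame independent.*

*(b) Under $\mathrm C(2,\ell)$, so is $\operatorname{tr}\hat Q(r)^j$ for $j\le\ell$.*

*(c) Under $\mathrm C(n+2,2)$ with $n\ge1$, so is the Taylor series of $\operatorname{tr}\big(\hat J(-r,r)^\top\hat J(-r,r)\big)^{-n}$ at $r=0$.*

*(d) Under $\mathrm C(3,1)$, so is $\operatorname{tr}\hat J(0,t)^{-1}$.*

*Proof.* (a) By Eq. (6),
$$\det\hat Q=\frac{\theta(-r,r)}{\theta(-r,0)\,\theta(0,r)} .$$
Lemma 4.1(a) thus shows that $w_\tau$ is asymptotic to a universal multiple of $(\det\hat Q)^{1/2}$. Hence $c(r)=\log\det\hat Q(r)$ is frame independent. The frames $\Phi_{tv}u$ lie in $GM$, so the same number $c(r)$ arises for every nearby segment of $\gamma$ of length $2r$. Bisecting $[0,t]$ repeatedly gives
$$\log\theta(0,t)=\sum_{k=1}^n2^{k-1}c(2^{-k}t)+O(2^{-n}),$$
since each of the $2^n$ final pieces contributes $O(4^{-n})$. Let $n\to\infty$.

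For (b) and (c), observe that
$$\prod_{i=1}^{L-1}\langle\hat a_i,\hat a_{i+1}\rangle^{m_i}=\prod_{i=1}^{L}\hat a_i^{\otimes m_{i-1}}\big(\hat a_i^{\otimes m_i}\big)^{\!\top},\qquad m_0=m_L=0 .$$
The factors on the right are steerable, with hidden tensors of orders $m_i$. Since $|\delta_i|^2=2-2\langle\hat a_i,\hat a_{i+1}\rangle$, Lemma 4.1(b) shows the following. Under $\mathrm C(L,\ell)$, the moments
$$\mathbb E\prod\nolimits_i|Z_i|^{2j_i},\qquad j_i\le\ell, \tag{9}$$
are frame independent.

Let $P_i$ be the projection onto the $i$-th block. By Wick's formula, the joint cumulant of $|Z_{i_1}|^2,\dots,|Z_{i_m}|^2$ is
$$2^{m-1}\sum_\sigma\operatorname{tr}\big(P_{i_1}H\,P_{i_{\sigma(2)}}H\cdots P_{i_{\sigma(m)}}H\big), \tag{10}$$
where $\sigma$ runs over the permutations of $\{2,\dots,m\}$. If no index occurs more than $\ell$ times, this cumulant is a polynomial in the moments (9).

(b) For $L=2$, Eq. (10) equals $2^{m-1}(m-1)!\operatorname{tr}Q^m$.

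(c) Take $L=n+2$ and the $2n$ indices $1,2,2,\dots,n,n,n+1$. As $H$ is block tridiagonal, a nonzero term in (10) is a closed walk of $2n$ steps of size at most one that visits both $1$ and $n+1$. Such a walk runs straight out and straight back. By Eq. (5), the cumulant is therefore a universal positive multiple, depending on the $t_i$, of the squared Frobenius norm
$$N(t_1,\dots,t_{n+1})=\big\|\hat J(t_1,t_2)^{-1}\cdots\hat J(t_n,t_{n+1})^{-1}\big\|^2 .$$

So $N$ is frame independent for small $t_1<\dots<t_{n+1}$. But $N$ is smooth on a full neighborhood of the origin, and its values on this open cone determine its Taylor series. We may thus *fold the polygon back onto itself* and substitute $t_i=(-1)^ir$ in the series. With $X=\hat J(-r,r)^{-1}$, the factors now alternate between $X$ and $X^\top$. Hence $N=\operatorname{tr}(XX^\top)^n$, as claimed.

(d) Consider the amplitude
$$\langle\delta_1,\delta_2\rangle=\langle\hat a_1,\hat a_2\rangle+\langle\hat a_2,\hat a_3\rangle-\langle\hat a_1,\hat a_3\rangle-1 .$$
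Each term needs only scalar or vector hidden fields; the third is $\hat a_1^\top\, I\,\hat a_3$. Lemma 4.1(b) gives the limit $\operatorname{tr}H_{12}=-\operatorname{tr}J(t_1,t_2)^{-1}$. ∎

Let $\Pi_\lambda$ denote the projection onto the eigenspace of $R$ with eigenvalue $\lambda$. All spectra below are counted with multiplicity.

**Proposition 4.3 (Spectral condition).** *Each of $\mathrm C(2,d-2)$ and $\mathrm C(d,2)$ implies:*

**(S)** *The spectrum of $R$, and for each eigenvalue $\lambda$ the spectrum of $\Pi_\lambda R''\Pi_\lambda$ on its eigenspace, are frame independent.*

*Proof.* The characteristic polynomial of a matrix of size $d-1$ is determined by its determinant and the traces of its first $d-2$ powers. Apply this to $\hat Q$ in the first case, using Proposition 4.2(a,b). Apply it to $(\hat J^\top\hat J)^{-1}$ in the second case, using Proposition 4.2(a,c).

In either case, the square bracket in Eq. (7) or (8) is a family
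$$A(r)=R+r^2B+O(r^3),\qquad B=\alpha R^2+\beta R'',\qquad\beta\neq0,$$
whose characteristic polynomial has a frame independent Taylor series. Setting $r=0$ gives the claim for $R$.

Let $m_\mu$ be the multiplicity of the eigenvalue $\mu$ of $R$. Taking a Schur complement gives
$$\det\big(A(r)-\lambda-r^2z\big)=r^{2m_\lambda}\,\det\big(\Pi_\lambda B\Pi_\lambda-z\big)\prod_{\mu\ne\lambda}(\mu-\lambda)^{m_\mu}+O(r^{2m_\lambda+1}),$$
where the determinant on the right is taken on the eigenspace. So the spectrum of $\Pi_\lambda B\Pi_\lambda=\alpha\lambda^2+\beta\,\Pi_\lambda R''\Pi_\lambda$ is frame independent. ∎

## 5 Networks with scalar input and output

Section 5.1 shows that condition (S) forces local symmetry. Section 5.2 deduces the main theorem. Section 5.3 treats the smallest architectures.

### 5.1 From spectra to local symmetry

The topological input is the following lemma, which is due in essence to Szabó [3]. The version for constant rank is used in [4]. Appendix A recalls the proof.

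**Lemma 5.1 (Odd operator fields).** *Let $n\ge2$. Let $S$ be a continuous map from the unit sphere of $\mathbb R^n$ to symmetric matrices, with $S(w)w=0$ and $S(-w)=-S(w)$. If $S$ has constant rank, then $S=0$.*

Condition (S) says nothing directly about the odd operator $R'$. However, the diagonal blocks of $R''$ turn out to be sums of squares of the blocks of $R'$, and this controls their rank.

**Proposition 5.2 (Local symmetry).** *Condition (S) implies that $M$ is locally symmetric.*

*Proof.* Suppose first that the spectra in (S) are the same for *all* unit tangent vectors $w$. Let $\lambda_1>\lambda_2>\cdots$ be the eigenvalues of $R$, with projections $\Pi_i$. Write $X_{ij}=\Pi_iX\Pi_j$.

Along a geodesic, $R(t)$ has constant spectrum. Hence $R'(t)=[\Omega(t),R(t)]$ for a smooth skew matrix $\Omega(t)$. This gives $R'_{ij}=(\lambda_j-\lambda_i)\Omega_{ij}$ and $R''=[\Omega',R]+[\Omega,R']$. Consequently,
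$$R'_{ii}=0,\qquad R''_{ii}=-2\sum_{j\neq i}\frac{R'_{ij}R'_{ji}}{\lambda_i-\lambda_j}. \tag{11}$$

We show by induction on $i$ that $R'\Pi_i=0$ for all $w$. If this holds for all smaller indices, only the terms with $j>i$ remain in Eq. (11). They are all negative semidefinite. Therefore $R''_{ii}$ has the same rank as $R'\Pi_i$, and by assumption this rank does not depend on $w$.

Put $S(w)=R'\Pi_i+\Pi_iR'$, extended by zero on $w$. This operator is symmetric and continuous in $w$. It is odd, since $\Pi_i$ is even and $R'$ is odd. As $R'_{ii}=0$, its rank is twice that of $R'\Pi_i$. Lemma 5.1, applied in each tangent space, gives $S=0$ and thus $R'\Pi_i=0$.

So $R'=0$ along every geodesic. This is well known to be equivalent to local symmetry.

For general $G$, decompose $\tilde M$ into its de Rham factors. By the Berger–Simons theorem [5], an irreducible factor $M_j$ is either symmetric or has holonomy transitive on the unit sphere. In the second case, any two unit vectors tangent to $M_j$ are related by parallel transport. They are thus of the form $uv$ and $u'v$ with $u,u'\in G\tilde M$. For such vectors, $R$ and $R''$ vanish on the other factors. The spectra in (S), computed on $M_j$, are hence the same for all its unit vectors. By the first part, $M_j$ is symmetric in this case too. ∎

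### 5.2 The collapse theorem

**Theorem 5.3 (Collapse is equivalent to two-point homogeneity).** *Let $G$ be connected or equal to $\mathrm O(d)$. The following are equivalent.*

1. *$GM$ is two-point homogeneous.*
2. *Every architecture with scalar input and output collapses.*
3. *$\mathrm C(2,d-2)$ holds.*
4. *$\mathrm C(d,2)$ holds.*

*For $G=\mathrm O(d)$ or $\mathrm{SO}(d)$, they hold if and only if $M$ is flat or locally symmetric of rank one. For an arbitrary closed $G\le\mathrm O(d)$, each of the four conditions implies that $M$ is locally symmetric.*

*Proof.* For any $G$, statement 1 implies 2 by Proposition 3.4, and 2 implies 3 and 4. By Propositions 4.3 and 5.2, each of 3 and 4 implies that $M$ is locally symmetric and that the spectrum of $R$ is frame independent.

Appendix B shows that these two properties imply 1 for the stated groups. It also shows that $M$ is flat or of rank one if $G\supseteq\mathrm{SO}(d)$. Conversely, the connected isometry group of a Euclidean or rank one symmetric space is transitive on unit tangent vectors. ∎

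Symmetric spaces of higher rank enter through smaller structure groups. If $M$ is simply connected, its holonomy bundle is a $G$-structure with compact connected $G$. On a symmetric space this structure is frame homogeneous. Theorem 5.3 therefore gives:

> *A complete, simply connected Riemannian manifold is symmetric if and only if all two-layer scalar-to-scalar architectures on its holonomy bundle collapse.*

### 5.3 Harmonic manifolds and Damek–Ricci spaces

A manifold is *harmonic* if $\theta(x,y)$ depends only on the distance between nearby points $x$ and $y$. We use two known facts about harmonic manifolds.

- The volume of the intersection of two small balls depends only on their radii and the distance of their centers (Szabó [6]).
- The quantities $\operatorname{tr}R$, $\operatorname{tr}R^2$ and $32\operatorname{tr}R^3-9\operatorname{tr}R'^2$ are constant on the unit tangent bundle (Ledger's identities, [7, Ch. 6]).

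**Theorem 5.4 (The smallest architectures).** *Let $G=\mathrm O(d)$.*

*(a) If $\ell=0$ or $(L,\ell)=(2,1)$, then $\mathrm C(L,\ell)$ holds if and only if $M$ is harmonic.*

*(b) For any other pair, $\mathrm C(L,\ell)$ implies that $M$ is harmonic and that $\operatorname{tr}R'^2$ is constant on the unit tangent bundle.*

*(c) A non-symmetric Damek–Ricci space has $\mathrm C(L,\ell)$ exactly for the pairs in (a).*

*Proof.* (a) By Proposition 4.2(a), $\mathrm C(2,0)$ implies harmonicity.

Conversely, let $M$ be harmonic and write $r_p$ for the distance from $p$. By Szabó's result, $\int\varphi_1(r_p)\varphi_2(r_q)\,dx$ depends only on $\operatorname{dist}(p,q)$ for profiles $\varphi_i$ of small support. Steerable kernels between scalars are radial, and so is $\theta$. Iterating in Eq. (1) gives $\mathrm C(L,0)$.

Steerable kernels through a hidden vector field have the form $K_1(a)=\kappa_1(|a|)\hat a^\top$ and $K_2(a)=\kappa_2(|a|)\hat a$. Let $\varphi_i$ be the compactly supported primitive of $\kappa_i/\theta$. The integral in Eq. (1) becomes
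$$-\int\big\langle\nabla\varphi_1(r_p),\nabla\varphi_2(r_q)\big\rangle\,dx=\int\varphi_1(r_p)\,\Delta\big(\varphi_2(r_q)\big)\,dx .$$
On a harmonic manifold, the Laplacian of a radial function is radial, with a profile independent of the center. This reduces $\mathrm C(2,1)$ to the scalar case.

(b) Every other pair implies $\mathrm C(2,2)$ or $\mathrm C(3,1)$, and $M$ is harmonic by (a). Differentiating the constant $\operatorname{tr}R^2$ twice along a geodesic gives $\operatorname{tr}RR''=-\operatorname{tr}R'^2$.

Under $\mathrm C(2,2)$, Proposition 4.2(b) shows that $\operatorname{tr}(\hat Q-I)^2$ is frame independent. By Eq. (7), its $r^6$ coefficient is $\frac1{270}(4\operatorname{tr}R^3-3\operatorname{tr}R'^2)$.

Under $\mathrm C(3,1)$, put $X=\log\hat J(0,t)$. By Eq. (3),
$$X=-\tfrac{t^2}{6}R-\tfrac{t^3}{12}R'-t^4\big(\tfrac1{180}R^2+\tfrac1{40}R''\big)+O(t^5).$$
By Proposition 4.2(a,d), the function
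$$\operatorname{tr}\hat J^{-1}+\log\theta=d-1+\tfrac12\operatorname{tr}X^2-\tfrac16\operatorname{tr}X^3+O(t^8)$$
is frame independent. Its $t^6$ coefficient is $\frac1{12960}(22\operatorname{tr}R^3-9\operatorname{tr}R'^2)$.

In both cases the combination is linearly independent of Ledger's. So $\operatorname{tr}R'^2$ is constant.

(c) Damek–Ricci spaces are harmonic solvable Lie groups with left invariant metrics [8]. Let $w$ be a unit vector of the Lie algebra orthogonal to the derived algebra. Then $\operatorname{ad}w$ is symmetric, and the Koszul formula shows that $\nabla_w$ annihilates all left invariant fields. Hence $R'=0$ in the direction $w$. If $\operatorname{tr}R'^2$ were constant, $R'$ would vanish in all directions and the space would be symmetric. ∎

Heber [9] proved that a simply connected homogeneous harmonic manifold is flat, symmetric of rank one, or a Damek–Ricci space. Among manifolds with homogeneous universal cover, each of $\mathrm C(2,2)$ and $\mathrm C(3,1)$ therefore already characterizes two-point homogeneity. These two architectures are minimal.

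## 6 Networks with tensor input and output

Scalar outputs reveal only spectra of the Jacobi operator. Tensor outputs reveal the operator itself, even if the field type never changes along the stack.

**Theorem 6.1 (Collapse is equivalent to frame homogeneity).** *Let $G\le\mathrm O(d)$ be closed. Let $\rho$ be the restriction to $G$ of any finite-dimensional representation of $\mathrm O(d)$ that is non-trivial on $\mathrm{SO}(d)$. The following are equivalent.*

1. *$GM$ is frame homogeneous.*
2. *Every architecture collapses.*
3. *The architecture $(\rho,\rho,\rho)$ collapses.*

*For $G=\mathrm O(d)$ or $\mathrm{SO}(d)$, they hold if and only if $M$ has constant curvature.*

*Proof.* By Proposition 3.4, it suffices to show that 3 implies 1. We may take $\rho$ orthogonal.

Let $s_a=I-2\hat a\hat a^\top$ be the reflection in $a^\perp$. The function $F(\hat a)=\rho(s_a)$ is steerable from $\rho$ to $\rho$, and $F^2=I$. Take $(t_0,t_1,t_2)=(-r,0,r)$ and the amplitude
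$$A=\big(F(\hat a_1)-F(v)\big)\big(F(\hat a_2)-F(\hat a_1)\big)=F(\hat a_1)F(\hat a_2)-I-F(v)\big(F(\hat a_2)-F(\hat a_1)\big).$$
Up to the fixed left factor $F(v)$, each term belongs to the architecture $(\rho,\rho,\rho)$. So $I_\tau[A]$ is frame independent, and so is $I_\tau[I]=w_\tau(I+o(1))$.

Let $\partial_iF$ be the derivatives of $F$ at $v$ along an orthonormal basis of $v^\perp$. For a matrix $X$ on $v^\perp$, define
$$\Lambda(X)=\sum\nolimits_{i,j}X_{ij}\,\partial_iF\,\partial_jF .$$
Since $\mathbb E[yZ^\top]=I$, Lemma 4.1(b) gives
$$\tau\,I_\tau[A]\,I_\tau[I]^{-1}\longrightarrow-\Lambda\big(J(-r,0)^{-1}\big).$$
By Eq. (3), $\hat J(-r,0)^{-1}=I+\frac{r^2}6R+O(r^3)$. Hence $\Lambda(R)$ is frame independent.

We claim that $\Lambda$ is injective on symmetric matrices. For a unit vector $w\perp v$, put $\omega_w=wv^\top-vw^\top$. It anticommutes with $s_v$. Thus $\partial_wF=2\rho_*(\omega_w)\rho(s_v)$ and
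$$\Lambda(ww^\top)=-4\rho_*(\omega_w)^2 .$$
The $\mathrm O(d)$-conjugates of $\omega_w$ span $\mathfrak{so}(d)$, so $\rho_*(\omega_w)\ne0$. Each $\Lambda(ww^\top)$ is therefore positive semidefinite and nonzero, and $\Lambda(I)\ne0$. This settles $d=2$.

Let $d\ge3$, and let $w_1,w_2\perp v$ be orthonormal. The matrices $\omega_{w_1},\omega_{w_2}$ generate the Lie algebra of a subgroup $\mathrm{SO}(3)$, on which $\rho$ contains an irreducible representation of integer spin at least one. In such a representation, the angular momentum operators satisfy $L_1^2-L_2^2=\frac12(L_+^2+L_-^2)\neq0$. Hence $\Lambda(w_1w_1^\top-w_2w_2^\top)\neq0$.

The map $\Lambda$ is $\mathrm O(v^\perp)$-equivariant. The scalar and the traceless symmetric matrices form inequivalent irreducible modules, and $\Lambda$ vanishes on neither. The claim follows.

So $R$ itself is frame independent for every $v$. Since the Jacobi operators determine the curvature tensor, that tensor has constant components on $GM$. It is in particular parallel.

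By the Cartan–Ambrose–Hicks theorem, any two frames of $G\tilde M$ are then related by an isometry of $\tilde M$. This isometry preserves $G\tilde M$, because $G\tilde M$ is generated from any one of its frames by $G$ and parallel transport. This proves 1.

For $G\supseteq\mathrm{SO}(d)$, frame homogeneity is classically equivalent to constant curvature. ∎

## 7 Relation to the literature

**Convolutional networks.** On homogeneous spaces, equivariant linear maps are convolutions [10], and [2] proves the corresponding statement for $GM$-convolutions. Proposition 3.4 is a variant of these results. Sommer and Bronstein [11] observed that curvature makes a two-layer stack differ from the layer whose kernel is the *Euclidean* convolution of the two kernels. That leaves open whether some other kernel represents the stack. On the round sphere, for example, one always does. Theorems 5.3 and 6.1 decide when such a kernel exists.

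**Harmonic manifolds.** The closest earlier result is Szabó's characterization of harmonic manifolds by the closure of radial kernels under convolution [6]. Csikós and Horváth [12] gave a related characterization by volumes of intersections of balls. The scalar case of Theorem 5.4(a) is essentially Szabó's theorem, adapted to integration over tangent spaces, and we do not claim it as new.

The Lichnerowicz conjecture asserts that harmonic manifolds are flat or locally symmetric of rank one. Szabó [6] proved it for compact simply connected manifolds; for closed manifolds see the recent preprint [13]. Damek and Ricci [8] disproved it in general. Theorem 5.3 shows that the steerable analog of Szabó's closure property does give the conjectured conclusion, with no global assumption beyond completeness. A different way of recognizing the symmetric spaces among harmonic ones, by Laplace spectra of small spheres, is due to Arias-Marco and Schueth [14].

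**Spectra of curvature operators.** For $G=\mathrm O(d)$, the first half of condition (S) says that $M$ is an Osserman manifold. Such manifolds were classified for $d\neq16$ by Chi [15] and Nikolayevsky [16]. We do not use this classification. The second half of (S) allows the direct argument of Proposition 5.2, which works in every dimension. Its use of odd operator fields follows Szabó's proof that two-point homogeneous spaces are symmetric [3].

## 8 Conclusion

**Summary.** The layers of a coordinate independent network share weights on any manifold, but their compositions need not. We determined when they do, for Levi-Civita transport and small kernels. With scalar input and output, and $G$ connected or $\mathrm O(d)$, the condition is two-point homogeneity of the $G$-structure. With tensor input and output, it is frame homogeneity. In particular, on a surface of non-constant curvature there are two scalar layers with arbitrarily small kernels that no single small layer can replace.

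**Outlook.** Our tests for two-point homogeneity use either a depth or a tensor order that grows with $d$. We have not shown that $\mathrm C(2,2)$ or $\mathrm C(3,1)$ suffices on every manifold. By Theorem 5.4 and Heber's theorem, a counterexample would be a harmonic manifold whose universal cover is not homogeneous. The framework of [2] also allows connections with torsion and non-compact structure groups, which we have not treated.

## Appendix A: Proof of Lemma 5.1

Suppose that $S\neq0$. As the rank is constant, the sums $E(w)$ of the positive eigenspaces form a vector bundle over the sphere. The space $E(-w)$ is the sum of the negative eigenspaces of $S(w)$. Hence $E$ has positive rank, and $E(w)$, $E(-w)$ and $w$ are mutually orthogonal.

The complement of a point is contractible, so $E$ has a continuous section $s$ that vanishes at one point only. Then $X(w)=s(w)+s(-w)$ is an even, nowhere vanishing tangent field. The map $X/|X|$ is homotopic to the identity through $\cos(t)\,w+\sin(t)\,X/|X|$, so it has degree one. But it factors through projective space, so its degree is even. This is a contradiction. ∎

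## Appendix B: Orbits of the structure group

Let $\tilde M$ be symmetric, and let the spectrum of $R$ be frame independent. We show that $GM$ is two-point homogeneous if $G$ is connected or equal to $\mathrm O(d)$.

**Reduction to a linear problem.** Fix a frame $u_0\in G\tilde M$. Let $\mathcal R$ be the curvature tensor in this frame, and put $G_{\mathcal R}=\{g\in G:g\mathcal R=\mathcal R\}$. The group $\mathcal I$ contains all transvections, since they act by parallel transport along their axes. For each $g\in G_{\mathcal R}$, it also contains an isometry taking $u_0$ to $u_0g$. It thus suffices to show that $G_{\mathcal R}$ and $G$ have the same orbits on $\mathbb R^d$.

**Transitive groups.** A non-flat symmetric space whose Jacobi spectrum is constant on the unit sphere has rank one. Indeed, on a maximal flat the Jacobi eigenvalues are $\pm\alpha(w)^2$ for linear forms $\alpha$, at least one of which is nonzero. If the flat had dimension two or more, these eigenvalues would take infinitely many values on its unit sphere.

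For $G\supseteq\mathrm{SO}(d)$, the space $\tilde M$ is therefore flat or of rank one. In both cases $G_{\mathcal R}$ is transitive on the unit sphere.

**Connected groups.** We use two results on holonomy systems due to Simons [5]; see also [17]. Let $G\le\mathrm O(d)$ be compact and connected, and let $\mathcal R$ be an algebraic curvature tensor with values in $\mathfrak g$.

- The $G$-conjugates of the values of $\mathcal R$ span an ideal $\mathfrak n\subseteq\mathfrak g$. There is an orthogonal splitting $\mathbb R^d=V_0\oplus\dots\oplus V_k$ such that the corresponding group is $N_1\times\dots\times N_k$. Each $N_i$ acts irreducibly on $V_i$ and trivially on the other summands.
- If $G$ is irreducible and not transitive on the unit sphere, then $G$ preserves $\mathcal R$.

Being connected, $G$ preserves each $V_i$. Let $G_i$ be its image in $\mathrm{SO}(V_i)$. By the Bianchi identity, $\mathcal R=\sum_{i\ge1}\mathcal R_i$, where $\mathcal R_i\neq0$ is the curvature tensor of a symmetric factor tangent to $V_i$. Its holonomy group $\mathrm{Hol}_i$ lies in $N_i$.

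If $G_i$ is not transitive on the unit sphere, it preserves $\mathcal R_i$ by the second result.

If $G_i$ is transitive, the factor has constant Jacobi spectrum and hence rank one. It is then Einstein with nonzero constant, and $\mathrm{Hol}_i$ is transitive on the unit sphere. We claim that $G_i=N_i$. Write $\mathfrak g=\mathfrak n\oplus\mathfrak z$ with commuting ideals, and let $Z$ be the restriction to $V_i$ of an element of $\mathfrak z$. It commutes with all values of $\mathcal R_i$. The Bianchi identity therefore gives, for an orthonormal basis $e_j$ of $V_i$,
$$\sum\nolimits_j\mathcal R_i(e_j,Ze_j)=-2\,Z\circ\mathrm{Ric}.$$
So $Z$ lies in the Lie algebra of $\mathrm{Hol}_i$, which proves the claim.

Now let $g\in G$ and $w=\sum_iw_i$ with $w_i\in V_i$. For each transitive index $i\ge1$, put $g_i=g|_{V_i}\in N_i$ and choose $h_i\in\mathrm{Hol}_i$ with $h_iw_i=g_iw_i$. The element $g'=g\prod_ig_i^{-1}h_i$ lies in $G$. It preserves every $\mathcal R_i$ and satisfies $g'w=gw$. Thus $G_{\mathcal R}$ and $G$ have the same orbits. ∎
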